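# Truth-tracking by computable belief revision

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An agent who learns by AGM conditioning [1] ranks the possible worlds once, before seeing any data, and this ranking settles everything she will later believe. Baltag, Gierasimczuk and Smets [4, 6] proved that this costs her no learning power. Conditioning and lexicographic revision are *universal*: from a suitable prior, they identify every epistemic state that can be identified in the limit [11]. But can the agent compute that prior? Can she work out what it tells her to believe? If a machine can find the truth, can a machine find it by conditioning? Norms of rationality that are harmless for ideal agents may handicap computable ones, as Bayesian norms do [18].

Two lines of research bear on these questions. The first studies the reliability of belief revision. It began with work on function learning [12] and first-order inquiry [16]. For positive data, the strongest universality theorem we know is that of [5], where conditioning is shown to solve every solvable inductive problem. More recently, Baccini et al. [3] described the priors that suit particular revision methods, leaving computability aside. The constructions in [4, 5] are not effective. They test inclusions between infinite objects, and they take as given finite tell-tale sets or locally closed decompositions. Even a computable learner need not allow us to compute its tell-tale sets in full [2].

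The second line studies normal forms for computable learners. Such learners can be made to ignore the order of the data [10, 8]. Learners that depend only on the set of observed data, and converge to a single program, can be made conservative [13, 14]. On classes of infinite languages, depending only on that set is no restriction [17]. Further normal forms for conservative learners appear in [9]. We borrow techniques from this work. However, these properties of a learner do not ensure that its conjectures come from a single plausibility order.¹

In this paper we prove that conditioning and lexicographic revision are *effectively* universal. Our main result (Theorem 1) is one algorithm that turns any learner into a prior. It compares two worlds by asking finitely many questions about them and about the learner. From this prior, both revision methods solve every problem that the learner solves. The algorithm needs no information about the epistemic state or the question. If we disregard computability, we recover the universality theorems of both [4] and [5], with a shorter proof. For Angluin's indexed families we obtain an equivalence: there is a successful computable learner exactly when there is a successful decidable prior.

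Comparing two worlds is easier than finding the most plausible of infinitely many, so we next ask for the beliefs themselves to be computable. Theorem 2 shows that universality survives, provided that each world has infinitely many observable properties and that the agent may entertain auxiliary worlds. Any algorithm whose beliefs eventually become correct can then be replaced by an algorithmic conditioning agent. This holds even if the original algorithm never settles on one program. Neither proviso can be dropped, although an agent can always meet the first by observing a clock. We also find a new reason for non-well-founded priors. Some states admit a successful well-founded prior and a successful decidable prior, but none that is both.

¹ On the worlds $\{a,b\},\{b,c\},\{c,a\}$, a conservative learner may choose the first on seeing $a$, the second on seeing $b$, and the third on seeing $c$. These preferences form a cycle. For an order-theoretic characterization of a different criterion, prediction with finitely many mistakes from labelled data, see [15].

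## 2 Notation and Basic Definitions

We work in the setting of [4] with countably many observable properties, which we code by natural numbers. We abbreviate "computably enumerable" to "c.e.".

**Definition 1.** A *world* is a set $s\subseteq\mathbb N$, and an *epistemic state* is a set $S$ of worlds. An *indexing* of $S$ is a finite or infinite list $s_0,s_1,\dots$ of its worlds, without repetitions, such that the relation $p\in s_i$ is decidable. An *indexed state* is a state with an indexing.²

**Definition 2.** A *data set* is a finite subset of $\mathbb N$. A *data sequence* is a finite sequence of data sets, and a *stream* is an infinite one. We write $\operatorname{set}(\sigma)$ for the union of the entries of $\sigma$. A stream $\varepsilon$ is a stream *for* $s$ if $\operatorname{set}(\varepsilon)=s$.

**Notation** We write $\lambda$ for the empty data sequence, $*$ for concatenation, and $\varepsilon[n]$ for the first $n$ entries of $\varepsilon$. A data set also counts as a sequence of length one. We put $S^\sigma=\{s\in S:\operatorname{set}(\sigma)\subseteq s\}$. The $e$-th partial computable function is $\varphi_e$, and $\langle\cdot,\cdot\rangle$ is a computable pairing function.

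**Definition 3.** A *plausibility state* $(S,\le)$ is an epistemic state with a total preorder, lower worlds being more plausible. A set $P$ of worlds is *believed* in it if, for some $u\in S$, every $t\le u$ lies in $P$.

Well-foundedness is not assumed. Note that $\{s\}$ is believed exactly when $s$ is the unique most plausible world.

**Definition 4.** A *problem* $(S,Q)$ is an epistemic state with a partition $Q$ into *answers*. The answer containing $s$ is $Q(s)$. Answers are named by numbers: a number names at most one answer, and an answer may have several names. A *learner* is a total function $M$ from data sequences to $\mathbb N$. It *solves* $(S,Q)$ if, on every stream for any $s\in S$, its output is eventually a fixed name of $Q(s)$. If the answers are singletons, we say that $M$ *identifies* $S$. The worlds of an indexed state are named by their indices.

A learning method in the sense of [4] makes only countably many different conjectures on a given state, and we may number them. So Definition 4 gives the usual notion of identifiability, and likewise the notion of solvability of [5].

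² A uniformly decidable list with repetitions can be converted into an indexing: output $s_i$ once it has been seen to differ from all its predecessors.

## 3 Effective Learning by Belief Revision

**Revision Methods** We recall the two methods whose universality is at issue.

**Definition 5.** Given a data set $\rho$, *conditioning* (Cond) deletes the worlds that do not contain $\rho$. *Lexicographic revision* (Lex) instead puts the worlds containing $\rho$ strictly below the others, preserving the order within each group. Both act on data sequences by iteration.

Starting from a *prior* $\le$ on $S$, a method *solves* $(S,Q)$ if, on every stream for any $s\in S$, the answer $Q(s)$ is believed from some stage on. It *identifies* $s$ if, on every stream for $s$, the set $\{s\}$ is believed from some stage on. It identifies $S$ if it identifies every world of $S$.

**Proposition 1.** *If $S^\sigma\neq\emptyset$, then Cond and Lex yield the same beliefs and the same most plausible worlds after $\sigma$. If either method identifies $s$, and $s\subsetneq t\in S$, then $s<t$ in the prior.*

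It therefore suffices to prove our results for Cond.

**Belief Policies** To discuss the computability of beliefs, we consider which observable properties the agent takes to be true.

**Definition 6.** A *policy* $B$ assigns a set $B(\sigma)\subseteq\mathbb N$ to each data sequence $\sigma$. We say that $B$

- is *decidable* (*enumerable*) if the relation $p\in B(\sigma)$ is decidable (c.e.);
- *tracks* $S$ if, on every stream $\varepsilon$ for any $s\in S$, we have $B(\varepsilon[n])=s$ for all large $n$;
- is *conservative* if $\operatorname{set}(\sigma*\tau)\subseteq B(\sigma)$ implies $B(\sigma*\tau)=B(\sigma)$.

A computable learner that identifies an indexed state gives a decidable policy that tracks it. Tracking by an enumerable policy is known in Learning Theory as *behaviourally correct* learning.

The *policy of a plausibility state* $(W,\le)$ assigns to $\sigma$ the set of all $p$ such that $\{t:p\in t\}$ is believed after conditioning on $\sigma$.

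**Proposition 2.** *The policy of any plausibility state is conservative. It tracks the set of worlds that Cond identifies.*

**Effective Models** Finally, we define agents who always have a single most plausible world and can describe it.

**Definition 7.** A *model* for $S$ is a set of worlds $W\supseteq S$ with a total order $\le$ such that:

- for every data set $F$ there is a least world $H(F)\in W$ containing $F$;
- starting from $(W,\le)$, Cond and Lex identify every world of $S$.

The model is *decidable* if $W$ has an indexing in which $\le$ is decidable and the index of $H(F)$ is computable from $F$. It is *enumerable* if the relation $p\in H(F)$ is c.e.

The worlds in $W\setminus S$ are *auxiliary*. They serve as provisional conjectures and need not be identified. In an enumerable model, the order is not required to be decidable.

## 4 Effective Convergence to Truth

**Universality with Computable Priors** Our main theorem applies to arbitrary epistemic states and uses no auxiliary worlds.

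**Theorem 1.** *To every learner $M$ one can assign a total preorder $\le_M$ on $\mathcal P(\mathbb N)$ with the following properties.*

*(a) A single algorithm, given oracles for $M$ and for membership in two worlds $s,t$, halts exactly when $s$ and $t$ are not equally plausible under $\le_M$. It then reports which is more plausible.*

*(b) If $M$ solves $(S,Q)$, then worlds in different answers are never equally plausible. In particular, if $M$ identifies $S$, then $\le_M$ is a total order on $S$, and the algorithm compares any two distinct worlds of $S$.*

*(c) If $M$ solves $(S,Q)$, then Cond and Lex solve $(S,Q)$ from the restriction of $\le_M$ to $S$.*

The idea is to search inside each world for a locking sequence of $M$, and to record the stages at which the search changes its candidate. Worlds are ordered lexicographically by these records. We cannot tell when a search has made its last change, but to compare two worlds we need only the first difference between their records.

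**Corollary 1.** *An indexed state is identified by a computable learner if and only if Cond (equivalently, Lex) identifies it from a total order that is decidable on indices. The equivalence also holds with the learner and the order computed relative to any fixed oracle.*

So successful priors are exactly as hard to compute as successful learners. Theorem 1 needs its membership tests, since programs that merely enumerate the worlds do not suffice:

**Proposition 3.** *There is a uniformly c.e. list of distinct finite worlds that a computable learner identifies, but that Cond identifies from no prior decidable on positions in the list.*

In [4], non-well-founded priors are forced by an infinite descending chain of worlds under inclusion. Computability can force them in states that have no such chain:

**Proposition 4.** *There is an indexed state that Cond identifies from a well-founded prior, and also from a decidable prior, but from no well-founded prior that is decidable in any indexing.*

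**Universality with Computable Beliefs** We now require the agent to compute the result of conditioning.

**Theorem 2.** *Suppose that every world of $S$ is infinite.*

*(a) $S$ has a decidable model if and only if some decidable policy tracks $S$.*

*(b) $S$ has an enumerable model if and only if some enumerable policy tracks $S$.*

The hypothesis holds in function learning, and whenever the data come in infinitely many disjoint pairs of complementary properties. Part (b) is the harder part. There the agent cannot decide whether an observation refutes her conjecture, and yet all her conjectures must fit one order.

An agent can make every world infinite by counting the passage of time as an observation. Put
$$s^c=\{2p:p\in s\}\cup\{2n+1:n\in\mathbb N\},\qquad S^c=\{s^c:s\in S\}.$$
She turns a stream for $s$ into a stream for $s^c$ by doubling the data and adding the next odd number at each stage. This tells her nothing about $s$.

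**Corollary 2.** *An arbitrary epistemic state $S$ is tracked by a decidable (enumerable) policy if and only if $S^c$ has a decidable (enumerable) model.*

Without the clock, conservativeness is the only obstacle to a decidable model:

**Proposition 5.** *An arbitrary epistemic state has a decidable model if and only if some conservative decidable policy tracks it.*

Finally, Theorem 2 needs both the infinity of the worlds and the auxiliary worlds.

**Proposition 6.** *There is an indexed state $S$ such that $S$ and $S^c$ are identified by computable learners, and:*

*(a) no plausibility state $(W,\le)$ with $W\supseteq S$, from which Cond identifies every world of $S$, has an enumerable policy;*

*(b) no plausibility state $(S^c,\le)$ from which Cond identifies $S^c$ has an enumerable policy.*

# APPENDIX

## A Proofs from Section 3

**Proposition 1** *Cond and Lex agree on consistent data, and an identified world lies strictly below its proper supersets.*

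*Proof.* By induction on the length of $\sigma$, Lex puts $S^\sigma$ strictly below its complement and keeps the prior order on $S^\sigma$. Beliefs and most plausible worlds are determined by any nonempty initial segment of the preorder. This gives the first claim.

If $s\subsetneq t$, then $t$ survives conditioning on any data from $s$. So $s$ can become the unique most plausible world only if $s<t$. □

**Proposition 2** *The policy of a plausibility state $(W,\le)$ is conservative and tracks the identified worlds.*

*Proof.* Call the policy $B$, and let $\operatorname{set}(\sigma*\tau)\subseteq B(\sigma)$. If $W^\sigma=\emptyset$, then $B(\sigma)=B(\sigma*\tau)=\emptyset$.

Otherwise, since $\operatorname{set}(\tau)$ is finite and $\le$ is total, there is $u\in W^\sigma$ such that every $t\le u$ in $W^\sigma$ contains $\operatorname{set}(\tau)$. These worlds form a nonempty initial segment of both $W^\sigma$ and $W^{\sigma*\tau}$. Hence $B(\sigma*\tau)=B(\sigma)$.

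For the second claim, $B(\sigma)=s$ whenever $s$ is the unique most plausible world of $W^\sigma$. □

## B Universality with Computable Priors: Proofs

The priors in both theorems come from the following construction.

A *string* is a finite binary word, with positions numbered from $0$. Let $\operatorname{pos}(w)$ be the set of positions at which $w$ has a $1$. For $X\subseteq\mathbb N$, let $X{\restriction}n$ be the string of the first $n$ values of its characteristic function. These strings are the *prefixes* of $X$.

**Definition 8.** A *marking* is a set $A$ of strings, called *marked*, with the following property. Suppose that $u$ and $v$ have the same length and the same marked proper prefixes, and that $\operatorname{pos}(u)\subseteq\operatorname{pos}(v)$. If $u$ is marked, then so is $v$.

The *record* of $X$ is the sequence $(r_n(X))_{n\ge0}$ given by
$$r_n(X)=\begin{cases}1+\sum_{x\in X,\ x<n}2^x&\text{if }X{\restriction}n\text{ is marked},\\ 0&\text{otherwise.}\end{cases}$$
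Put $X\le_A Y$ if the record of $X$ is lexicographically at most that of $Y$.

This is a total preorder. The records of $X$ and $Y$ agree at all places below $n$ exactly when $X$ and $Y$ have the same marked prefixes of length less than $n$.

**Lemma 1.** *Let $A$ be a marking, and let $D(X)$ be the union of the sets $\operatorname{pos}(w)$ over all marked prefixes $w$ of $X$. If $D(X)\subseteq Y$, then $X\le_A Y$.*

*Proof.* Suppose that the records agree below $n$. It suffices to show that $r_n(X)\le r_n(Y)$. This is clear if $r_n(X)=0$.

Otherwise $X{\restriction}n$ is marked, so $\operatorname{pos}(X{\restriction}n)\subseteq D(X)\subseteq Y$, and hence $\operatorname{pos}(X{\restriction}n)\subseteq\operatorname{pos}(Y{\restriction}n)$. The two strings have the same marked proper prefixes, so $Y{\restriction}n$ is marked too. The inclusion now gives $r_n(X)\le r_n(Y)$. □

**Theorem 1** *Every learner can be uniformly converted into a prior from which Cond and Lex solve all the problems it solves.*

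*Proof.* We follow the locking-sequence argument of Blum and Blum [7], and use the history of its search to define the order.

Fix a computable list $\tau_1,\tau_2,\dots$ in which every data sequence occurs infinitely often. By recursion on length, we decide whether a string $w$ is marked and define a data sequence $\sigma_w$. The empty string is unmarked, and its sequence is $\lambda$. If $|w|=n\ge1$, let $w'$ be $w$ without its last bit. Mark $w$ exactly when
$$\operatorname{set}(\tau_n)\subseteq\operatorname{pos}(w)\quad\text{and}\quad M(\sigma_{w'}*\tau_n)\ne M(\sigma_{w'}).\tag{1}$$
Put $\sigma_w=\sigma_{w'}*\tau_n*\operatorname{pos}(w)$ if $w$ is marked, and $\sigma_w=\sigma_{w'}$ otherwise.

The sequence $\sigma_{w'}$ is the concatenation of the blocks $\tau_{|v|}*\operatorname{pos}(v)$ over the marked proper prefixes $v$ of $w$. So the second condition in (1) depends only on these prefixes and on $n$. The first condition is preserved when $\operatorname{pos}(w)$ grows. We have therefore defined a marking $A$. Let $\le_M$ be $\le_A$.

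(a) The marking is decidable uniformly in $M$. Compute the records of $s$ and $t$ until they differ, and compare the entries at that place.

(b) Suppose that $M$ solves $(S,Q)$, and let $s\in S$. The sequences $\sigma_{s\restriction n}$ extend one another and contain only data from $s$.

Suppose that infinitely many prefixes of $s$ are marked. Then the union of these sequences is a stream for $s$, because it has $\operatorname{pos}(s{\restriction}n)$ as an entry for arbitrarily large $n$. By (1), $M$ changes its output infinitely often on this stream, a contradiction. So $s$ has finitely many marked prefixes. Consequently $D(s)$ is finite, and $\sigma_{s\restriction n}$ has a final value $\sigma_s$.

Take any $\tau$ with $\operatorname{set}(\tau)\subseteq s$. Choose $n$ with $\tau_n=\tau$ that exceeds all elements of $\operatorname{set}(\tau)$ and the lengths of all marked prefixes of $s$. Then $s{\restriction}n$ is unmarked but satisfies the first condition in (1). Hence $M(\sigma_s*\tau)=M(\sigma_s)$. Extending $\sigma_s$ to a stream for $s$, we conclude that $M(\sigma_s)$ names $Q(s)$.

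Equally plausible worlds $s,t\in S$ have the same marked prefixes. So $\sigma_s=\sigma_t$, and $Q(s)=Q(t)$.

(c) Let $\varepsilon$ be a stream for $s\in S$. Since $D(s)$ is a finite subset of $s$, it is contained in $\operatorname{set}(\varepsilon[n])$ for all large $n$. By Lemma 1, $s$ is then a most plausible world of $S^{\varepsilon[n]}$. By (b), all the most plausible worlds lie in $Q(s)$. So Cond solves the problem, and so does Lex by Proposition 1. □

**Corollary 1** *On indexed states, computable learners and decidable priors have the same power.*

*Proof.* If a computable $M$ identifies the state, Theorem 1 gives a successful total order and decides it on distinct indices.

Conversely, suppose that Cond succeeds from a decidable order. Let $M(\sigma)$ be the index of the most plausible world among those $s_i$ with $i\le|\sigma|$ and $\operatorname{set}(\sigma)\subseteq s_i$. Put $M(\sigma)=0$ if there is none. On a stream for $s_j$, eventually $j\le|\sigma|$ and $s_j$ is the least of all consistent worlds. From then on $M$ outputs $j$. Both arguments relativize. □

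**Proposition 3** *Enumerations of the worlds do not suffice to compute a prior.*

*Proof.* List worlds $a_0,b_0,a_1,b_1,\dots$, starting with $a_e=\{\langle e,0\rangle\}$ and $b_e=\{\langle e,1\rangle\}$. If $\varphi_e(e)$ halts with value $1$, add $\langle e,1\rangle$ to $a_e$. If it halts with another value, add $\langle e,0\rangle$ to $b_e$.

A learner reads $e$ from the data $\sigma$ and simulates $\varphi_e(e)$ for $|\sigma|$ steps. It names whichever of $a_e,b_e$ currently equals $\operatorname{set}(\sigma)$, with default output $0$. This identifies the state.

Suppose that a successful prior is decidable. Choose $d$ such that $\varphi_d(e)=1$ if $a_e<b_e$, and $\varphi_d(e)=0$ otherwise. If $\varphi_d(d)=1$, then $b_d\subsetneq a_d$. If $\varphi_d(d)=0$, then $a_d\subsetneq b_d$. Both cases contradict Proposition 1. □

**Proposition 4** *Well-foundedness and decidability may be attainable separately but not together.*

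*Proof.* Fix distinct, computably coded data $x_{e,k}$ and $y_{e,n,j}$. Call $(e,n)$ *confirmed* if $\varphi_e(\langle e,k\rangle)=1$ for all $1\le k\le n$. In that case let $j(e,n)$ be the total running time of these computations. Thus $(e,0)$ is confirmed, with $j(e,0)=0$. Call $(e,n)$ *present* if $n=0$ or $(e,n-1)$ is confirmed. For each present pair put
$$a_{e,n}=\{x_{e,k}:k\ge n\}\cup\{y_{e,n,j}:(e,n)\text{ is confirmed and }j=j(e,n)\}.$$
The present pairs form a c.e. set, the worlds are distinct, and membership is uniformly decidable. So these worlds form an indexed state $S$.

*A decidable prior.* A learner reads $e$ from the data $\sigma$ and finds the least $n$ for which $x_{e,n}$ has been observed. It names $a_{e,n}$ if $(e,n)$ is among the first $|\sigma|$ present pairs listed, with default output $0$. This identifies $S$, so Corollary 1 applies.

*A well-founded prior.* Group the worlds into blocks according to $e$, and order the blocks by increasing $e$. Order a finite block by decreasing $n$, and an infinite block by increasing $n$. This is a well-order. In a finite block, $a_{e,n}$ is the least surviving world once $x_{e,n}$ has been observed. In an infinite block all pairs are confirmed, and $a_{e,n}$ is the only surviving world once $y_{e,n,j(e,n)}$ has been observed.

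*No prior is both.* Let $\le$ be successful and decidable in some indexing of $S$. For a present pair $(e,n)$, we can find the index of $a_{e,n}$: search for the world that contains $x_{e,n}$ and no $x_{e,k}$ with $k<n$. So there is $d$ such that, for all present $(e,n)$ with $n\ge1$,
$$\varphi_d(\langle e,n\rangle)=1\iff a_{e,n}<a_{e,n-1}.$$
Suppose that some $(d,n)$ is unconfirmed, and take the least such $n$. Then $n\ge1$, the pair is present, and $a_{d,n}\subsetneq a_{d,n-1}$. Proposition 1 gives $\varphi_d(\langle d,n\rangle)=1$, so $(d,n)$ is confirmed after all. Hence every $(d,n)$ is confirmed, and $a_{d,0}>a_{d,1}>\cdots$. □

## C Universality with Computable Beliefs: Proofs

We first reduce the construction of a model to four conditions that do not mention an order.

**Definition 9.** A *guide* for $S$ assigns to each string $w$ a set $g(w)\subseteq\mathbb N$ such that:

- **(G1)** $w$ is a prefix of $g(w)$;
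- **(G2)** if $v$ is a prefix of $w$ and $\operatorname{pos}(w)\subseteq g(v)$, then $g(w)\subseteq g(v)$;
- **(G3)** if $w$ is a prefix of $s\in S$ and $s\subseteq g(w)$, then $s=g(w)$;
- **(G4)** every $s\in S$ has a prefix $w$ with $s\subseteq g(w)$.

The guide is *decidable* (*enumerable*) if the relation $p\in g(w)$ is decidable (c.e.). A string $w$ is a *leader* if no proper prefix $v$ of $w$ has $\operatorname{pos}(w)\subseteq g(v)$.

Write $\ell(X)$ for the shortest prefix $w$ of $X$ with $X\subseteq g(w)$, when there is one. Conditions (G1) and (G2) alone imply:
$$\ell(X)\text{ exists for finite }X,\text{ and is a leader whenever it exists.}\tag{2}$$
Indeed, for finite $X$ any sufficiently long prefix $w$ has $X\subseteq g(w)$, by (G1). If a proper prefix $v$ of $w=\ell(X)$ had $\operatorname{pos}(w)\subseteq g(v)$, then (G2) would give $X\subseteq g(w)\subseteq g(v)$, against the minimality of $w$.

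**Lemma 2.** *If $S$ has a decidable (enumerable) guide, then it has a decidable (enumerable) model.*

*Proof.* We first show that the leaders form a marking $A$. Let $u,v$ be as in Definition 8, with $u$ a leader. If $v$ is not a leader, then $z=\ell(\operatorname{pos}(v))$ is a proper prefix of $v$. By (2) it is a leader, so it is also a proper prefix of $u$. But $\operatorname{pos}(u)\subseteq\operatorname{pos}(v)\subseteq g(z)$, a contradiction.

Let $W=\{g(w):w\text{ is a leader}\}$, ordered by $\le_A$. A leader $w$ is a prefix of $g(w)$ by (G1). No longer prefix $u$ of $g(w)$ is a leader, since $\operatorname{pos}(u)\subseteq g(w)$. So $w$ is the longest marked prefix of $g(w)$. It follows that distinct leaders give worlds with distinct records, and $\le_A$ is a total order on $W$. Also $D(g(w))=\operatorname{pos}(w)$. By Lemma 1, for every leader $w$ and every data set $F$,
$$\operatorname{pos}(w)\subseteq F\subseteq g(w)\ \Longrightarrow\ g(w)\text{ is the least world of }W\text{ containing }F.\tag{3}$$

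By (2) and (3), $H(F)=g(\ell(F))$ exists for every data set $F$. Now let $s\in S$. By (G4) and (2), $w=\ell(s)$ exists and is a leader. By (G3), $s=g(w)\in W$. By (3), on a stream for $s$ this world is the least survivor from the moment $\operatorname{pos}(w)$ has been observed. So $(W,\le_A)$ is a model.

If $g$ is decidable, then so is the set of leaders, and listing them gives an indexing of $W$. The map $F\mapsto\ell(F)$ is computable. Distinct worlds are compared by computing their records until they differ. Thus the model is decidable.

If $g$ is enumerable, we use the identity
$$H(F)=\bigcup\{g(w):w\text{ is a prefix of }F\text{ and }F\subseteq g(w)\}.$$
To verify it, note that $\ell(F)$ is among these strings. Every other such $w$ extends $\ell(F)$ and has $\operatorname{pos}(w)\subseteq F\subseteq g(\ell(F))$, so $g(w)\subseteq g(\ell(F))$ by (G2). The union is c.e. uniformly in $F$. □

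**Proposition 5** *A state has a decidable model if and only if a conservative decidable policy tracks it.*

*Proof.* The policy of a decidable model is $\sigma\mapsto H(\operatorname{set}(\sigma))$. It is decidable, and Proposition 2 gives the rest.

Conversely, let $B$ be conservative and decidable, and suppose that it tracks $S$. Let $\pi_w$ list the elements of $\operatorname{pos}(w)$, as singletons, in increasing order. Call $w$ *accepted* if $\operatorname{pos}(w)\subseteq B(\pi_w)$. Define
$$g(w)=\begin{cases}\operatorname{pos}(w)\cup\{x\in B(\pi_w):x\ge|w|\}&\text{if }w\text{ is accepted},\\ \operatorname{pos}(w)&\text{otherwise.}\end{cases}$$
This is decidable and satisfies (G1).

For (G2), let $v$ be a prefix of $w$ with $\operatorname{pos}(w)\subseteq g(v)$. Note that $\pi_w$ extends $\pi_v$. If $v$ is accepted, then $\operatorname{set}(\pi_w)\subseteq g(v)\subseteq B(\pi_v)$. So $B(\pi_w)=B(\pi_v)$, and $g(w)\subseteq g(v)$. If $v$ is not accepted, then $\operatorname{pos}(w)=\operatorname{pos}(v)$. So $w$ is not accepted either, and $g(w)=g(v)$.

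For (G3), let $w$ be a prefix of $s\in S$ with $s\subseteq g(w)$. If $w$ is not accepted, then $g(w)=\operatorname{pos}(w)\subseteq s$. If it is accepted, then $s\subseteq g(w)\subseteq B(\pi_w)$. By conservativeness, $B$ keeps the value $B(\pi_w)$ along any stream for $s$ that extends $\pi_w$. Hence $B(\pi_w)=s$, and $g(w)=s$.

For (G4), a finite $s$ equals $\operatorname{pos}(w)$ for a long prefix $w$. If $s$ is infinite, its increasing enumeration is a stream for it. So $B(\pi_w)=s$, and hence $g(w)=s$, for all long prefixes $w$. Now apply Lemma 2. □

The next lemma is the standard semantic version of the locking-sequence lemma [7].

**Lemma 3.** *If $B$ tracks $S$ and $s\in S$, there is a sequence $\sigma$ with $\operatorname{set}(\sigma)\subseteq s$ such that $B(\sigma*\tau)=s$ whenever $\operatorname{set}(\tau)\subseteq s$. We call $\sigma$ a locking sequence for $s$.*

*Proof.* Otherwise, build a stream for $s$ in rounds. In round $n$, extend the current sequence within $s$ so that the value of $B$ differs from $s$, and then append $\operatorname{pos}(s{\restriction}n)$. On this stream $B$ is wrong infinitely often. □

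The "only if" directions of Theorem 2 follow by taking the policy $\sigma\mapsto H(\operatorname{set}(\sigma))$. For the converses, fix a computable list $\alpha_0,\alpha_1,\dots$ of all data sequences. Both proofs cut off a conjecture that fails a locking test, a device familiar from normal-form theorems (see, e.g., [9]).

**Theorem 2(a)** *If all worlds of $S$ are infinite and a decidable policy $B$ tracks $S$, then $S$ has a decidable model.*

*Proof.* Call $i$ *$n$-stable* if $B(\alpha_i*\alpha_j)$ and $B(\alpha_i)$ agree on $\{0,\dots,n\}$ for every $j\le n$ with $\operatorname{set}(\alpha_j)\subseteq B(\alpha_i)$. This property is decidable, and it implies $m$-stability for all $m\le n$. Put
$$G_i=\{n\in B(\alpha_i):i\text{ is }n\text{-stable}\}.$$
If $\alpha_i$ is a locking sequence for $s$, then $G_i=s$. Moreover, for $s\in S$,
$$\operatorname{set}(\alpha_i)\subseteq s\subseteq G_i\ \Longrightarrow\ G_i=s.\tag{4}$$
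Indeed, $G_i$ is then infinite. So $i$ is $n$-stable for all $n$, and $G_i=B(\alpha_i)\supseteq s$. Hence $B(\alpha_i*\tau)=B(\alpha_i)$ whenever $\operatorname{set}(\tau)\subseteq s$. Since $B$ tracks $S$, this value is $s$.

Define a policy $C$ by $C(\lambda)=\emptyset$ and the following rule, where $\rho$ is a data set and $F=\operatorname{set}(\pi*\rho)$. If $F\subseteq C(\pi)$, put $C(\pi*\rho)=C(\pi)$. Otherwise *reset*: put $C(\pi*\rho)=G_i$ for the least $i\le|\pi|$ with $\operatorname{set}(\alpha_i)\subseteq F\subseteq G_i$, or $C(\pi*\rho)=F$ if there is no such $i$. This policy is decidable and conservative.

Consider a stream for $s\in S$. Once $C$ takes the value $s$, it keeps it. Suppose that it never takes this value. By (4) and the infinity of $s$, none of its values includes $s$. So it resets infinitely often.

Let $i$ be least with $\operatorname{set}(\alpha_i)\subseteq s=G_i$; it exists by Lemma 3. By (4), each $k<i$ has $\operatorname{set}(\alpha_k)\not\subseteq s$ or $s\not\subseteq G_k$. So every sufficiently late reset selects $G_i=s$, a contradiction. Thus $C$ tracks $S$, and Proposition 5 applies. □

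**Theorem 2(b)** *If all worlds of $S$ are infinite and an enumerable policy $B$ tracks $S$, then $S$ has an enumerable model.*

*Proof.* We construct an enumerable guide in four steps. The first adapts the removal of order dependence in [8], with the size of the data set in place of elapsed time.

*Step 1: conjectures that depend only on a data set.* For a data set $F$, let $h(F)$ consist of all $p$ for which there is an $i$ with $\operatorname{set}(\alpha_i)\subseteq F$ such that:

1. $p\in B(\alpha_i*\alpha_j)$ for every $j\le|F|$ with $\operatorname{set}(\alpha_j)\subseteq F$;
2. for every $k<i$ with $\operatorname{set}(\alpha_k)\subseteq F$, there is a $j$ with $\operatorname{set}(\alpha_j)\subseteq F$ and $p\in B(\alpha_k*\alpha_j)$.

The universal quantifiers are bounded, so $h(F)$ is c.e. uniformly in $F$. We claim that each $s\in S$ has a finite subset $E_s$ such that
$$E_s\subseteq F\subseteq s\ \Longrightarrow\ h(F)=s.\tag{5}$$
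Let $\alpha_m$ be a locking sequence for $s$. For each $k\le m$ with $\operatorname{set}(\alpha_k)\subseteq s$, tracking provides a $j(k)$ with $\operatorname{set}(\alpha_{j(k)})\subseteq s$ and $B(\alpha_k*\alpha_{j(k)})=s$. Choose a finite $E_s\subseteq s$ that includes $\operatorname{set}(\alpha_m)$ and all these sets $\operatorname{set}(\alpha_{j(k)})$, and whose size is at least every $j(k)$. This is possible because $s$ is infinite.

Let $E_s\subseteq F\subseteq s$. Every $p\in s$ lies in $h(F)$ with witness $i=m$: condition 1 holds by locking, and condition 2 by the choice of the $j(k)$. Conversely, let $p\in h(F)$ with witness $i$. If $i\le m$, condition 1 with $j=j(i)$ gives $p\in s$. If $i>m$, condition 2 with $k=m$ gives $p\in s$. This proves (5).

*Step 2: nested finite approximations.* Let $h_n(F)$ be the set of numbers below $n$ that are enumerated into $h(F)$ within $n$ steps. Let $c_n(w)$ be the least set $X\supseteq\operatorname{pos}(w)$ such that, for all data sets $F$,
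$$\operatorname{pos}(w)\subseteq F\subseteq X\ \Longrightarrow\ \{x\in h_n(F):x\ge|w|\}\subseteq X.$$
This is a subset of $\operatorname{pos}(w)\cup\{x:|w|\le x<n\}$, and it can be computed from $n$ and $w$. It has $w$ as a prefix, it increases with $n$, and $c_0(w)=\operatorname{pos}(w)$. If $v$ is a prefix of $w$, then
$$\operatorname{pos}(w)\subseteq c_n(v)\ \Longrightarrow\ c_n(w)\subseteq c_n(v),\tag{6}$$
because $c_n(v)$ then satisfies the closure condition for $w$. If $w$ is a prefix of $s\in S$, then
$$E_s\subseteq\operatorname{pos}(w)\ \Longrightarrow\ \bigcup_n c_n(w)=s.\tag{7}$$
Indeed, by (5), $s$ satisfies the closure condition for every $n$, and $h(\operatorname{pos}(w))=s$.

*Step 3: the guide.* Put $g_0(w)=\operatorname{pos}(w)$. For $n\ge1$, define $g_n(w)$ by recursion on $|w|$. Say that $w$ *acts* at stage $n$ if both of the following hold:

- **(A1)** no proper prefix $v$ of $w$ has $\operatorname{pos}(w)\subseteq g_n(v)$;
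- **(A2)** $g_{n-1}(w)\subseteq h_n(F)$ for every $F$ with $\operatorname{pos}(w)\subseteq F\subseteq g_{n-1}(w)$.

Put $g_n(w)=c_n(w)$ if $w$ acts, and $g_n(w)=g_{n-1}(w)$ otherwise. These finite sets are computable, they increase with $n$, and $g_n(w)\subseteq c_n(w)$. So $g(w)=\bigcup_n g_n(w)$ is c.e. uniformly in $w$.

*Step 4: verification.* Condition (G1) holds because $w$ is a prefix of every $g_n(w)$.

For (G2), let $v$ be a proper prefix of $w$ with $\operatorname{pos}(w)\subseteq g(v)$. Take the least $n$ with $\operatorname{pos}(w)\subseteq g_n(v)$. Either $n=0$ or $v$ acts at stage $n$, so $g_n(v)=c_n(v)$. By (A1), $w$ never acts after stage $n$. Using (6), we get
$$g(w)\subseteq c_n(w)\subseteq c_n(v)\subseteq g(v).$$

For (G3), let $w$ be a prefix of $s\in S$ with $s\subseteq g(w)$. Since $s$ is infinite, $w$ acts infinitely often. Put $F=\operatorname{pos}(w)\cup E_s$. At every sufficiently late stage $n$ at which $w$ acts, we have $F\subseteq g_{n-1}(w)$. Then (A2) and (5) give $g_{n-1}(w)\subseteq h(F)=s$. Hence $g(w)=s$.

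For (G4), let $s\in S$, and choose $m$ greater than all elements of $E_s$. If some prefix $v$ of $s$ with $|v|<m$ has $s\subseteq g(v)$, we are done. Otherwise, choose $k\ge m$ so large that $F=\operatorname{pos}(s{\restriction}k)$ is contained in none of these finitely many sets $g(v)$.

Since (G1) and (G2) hold, (2) shows that $w=\ell(F)$ is a leader. It is a prefix of $s{\restriction}k$, and $|w|\ge m$ by the choice of $k$. Thus $E_s\subseteq\operatorname{pos}(w)$, and (7) gives $g(w)\subseteq s$.

Being a leader, $w$ satisfies (A1) at every stage. Suppose that it acts only finitely often. Then $g_n(w)$ is eventually a fixed finite subset $Y$ of $s$. By (5), each of the finitely many sets $F'$ with $\operatorname{pos}(w)\subseteq F'\subseteq Y$ has $h(F')=s\supseteq Y$. So (A2) holds at all large stages, a contradiction. Hence $w$ acts infinitely often, and (7) gives $g(w)=s$.

Thus $g$ is an enumerable guide, and Lemma 2 applies. □

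**Corollary 2** *A state $S$ is tracked by a decidable (enumerable) policy if and only if $S^c$ has a decidable (enumerable) model.*

*Proof.* Let $B$ track $S$. Given a data sequence, delete its odd data and halve its even data to obtain $\sigma$, and return $B(\sigma)^c$. This policy tracks $S^c$, and it is decidable or enumerable if $B$ is. All worlds of $S^c$ are infinite, so Theorem 2 applies.

Conversely, given a model for $S^c$, let $F_\sigma$ consist of the doubles of the data in $\sigma$ together with the first $|\sigma|$ odd numbers. The policy $B(\sigma)=\{p:2p\in H(F_\sigma)\}$ tracks $S$, and it is decidable or enumerable if the model is. □

**Proposition 6** *Theorem 2 needs both infinite worlds and auxiliary worlds.*

*Proof.* We use a version of the classical example separating conservative from unrestricted computable learning [2, 19]. Put
$$C_k=\{\langle k,n\rangle:n\in\mathbb N\},\qquad C_{k,m}=\{\langle k,n\rangle:n\le m\}.$$
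Let $S$ contain every $C_k$, and every $C_{k,m}$ such that $\varphi_k(k)$ halts with running time at least $m$. These pairs $(k,m)$ form a c.e. set, so $S$ has an indexing.

On data $\sigma$ from $C_k$ with largest second coordinate $m$, a learner names $C_{k,m}$ if it is among the first $|\sigma|$ worlds listed, and names $C_k$ otherwise. This identifies $S$. The same learner identifies $S^c$ once the odd data are deleted and the even data halved.

(a) By Proposition 2, such a plausibility state would give a conservative enumerable policy $B$ that tracks $S$. Let $\pi_{k,m}=(\{\langle k,0\rangle\},\dots,\{\langle k,m\rangle\})$. Given $k$, search in parallel for an $m$ with $C_{k,m+1}\subseteq B(\pi_{k,m})$. The search ends because $B$ tracks $C_k$. Call its result $f(k)$.

Follow $\pi_{k,f(k)}$ by empty data sets forever. This is a stream for $C_{k,f(k)}$, and by conservativeness $B$ stays at a proper superset of that world. So $C_{k,f(k)}\notin S$. Therefore, if $\varphi_k(k)$ halts, it does so in fewer than $f(k)$ steps. Since $f$ is computable, this decides the halting problem, a contradiction.

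(b) Transfer such a prior from $S^c$ to $S$ along the bijection $s\mapsto s^c$. Odd data eliminate no world of $S^c$, so Cond identifies $S$ from the transferred prior. Moreover, $p$ is believed in $S$ after $\sigma$ exactly when $2p$ is believed in $S^c$ after the doubled sequence. The transferred prior thus has an enumerable policy, contradicting (a). □
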